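\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\mbf{\mathbf}
\def\mbbr{\mathbb R}
\def\mcalk{\mathcal K}
\def\mcalp{\mathcal P}
\def\mcalu{\mathcal U}
\def\rmi{{\rm i}}
\def\rme{{\rm e}}
\def\ls{\lambda_\star}
\newcommand{\rM}[1]{\mbf r_{#1}^{\rm M}}
\newcommand{\rQ}[1]{\mbf r_{#1}^{\rm LSQR}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\arsinh}{arsinh}

\title{On the largest gap between S$^3$MR and LSQR for real shifted skew-symmetric linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a real shifted skew-symmetric linear system, $2k$ steps of the minimum residual method S$^3$MR take as many matrix-vector products as $k$ steps of LSQR. Du et al.\ proved that the S$^3$MR residual is never the larger of the two. We determine how much smaller it can be, in exact arithmetic. The ratio of the residual norms is at most $\sec\varphi$, where $\varphi$ is the angle that the upper half of the spectrum subtends at the origin. This constant is optimal for every individual matrix and every $k\geq1$ below the number of its distinct singular values. More generally, for all $1\leq m\leq 2k$, we find the largest ratio between the $k$th LSQR residual and the $m$th S$^3$MR residual over all systems with a given shift and given extreme singular values. It depends on $m$ and $k$ only through $2k-m$. As a consequence, LSQR trails S$^3$MR by at most $\lceil0.4407\kappa\rceil$ iterations at any tolerance, where $\kappa$ is the condition number, and we give the exact largest delay. The same sharp constants compare the errors of Craig's method, and of the even iterates of S$^3$CG and S$^3$LQ, with the smallest error available in the Krylov subspace.
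\end{abstract}

\section{Introduction}

This paper compares two ways of solving
$$\mbf A\mbf x=\mbf b,\qquad \mbf A=\alpha\mbf I+\mbf S\in\mbbr^{n\times n},\qquad \mbf S^\top=-\mbf S,\qquad \mbf b\in\mbbr^n,$$
with $\alpha\neq0$. After a change of sign we may assume $\alpha>0$. One can exploit the structure and search $\mcalk_m(\mbf A,\mbf b)$, at one product with $\mbf S$ per step. One can also ignore it and apply LSQR \cite{lsqr} or Craig's method (CRAIG) \cite{craig}, at two products per step. We ask how much the first approach can gain.

Without the shift it gains nothing. Greif and Varah \cite{gv}, Eisenstat \cite{eis}, and Greif et al.\ \cite{gptv} established that, for nonsingular skew-symmetric systems, the even Galerkin and minimum residual iterates are those of CRAIG and LSQR. Du et al.\ \cite{du} studied the shifted case and its three Lanczos methods: the Galerkin method S$^3$CG, the minimum residual method S$^3$MR of \cite{iv,jiang}, and a new method S$^3$LQ. They showed that the even iterates of S$^3$CG and S$^3$LQ are still CRAIG iterates. For the residuals of S$^3$MR and LSQR they obtained only the inequality
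\begin{equation}\label{du}
\|\rM{2k}\|_2\leq\|\rQ{k}\|_2
\end{equation}
\cite[Proposition 8]{du}, which was strict in their experiments. This leaves open how large the difference can be and how many iterations it can save.

We answer both questions. Let $\gamma<\beta$ be the smallest and largest singular values of $\mbf S$, and let $N$ be the number of its distinct singular values. (If $\gamma=\beta$, LSQR finishes in one step.) Let $\kappa$ be the condition number of $\mbf A$, and put
$$\varphi:=\arctan(\beta/\alpha)-\arctan(\gamma/\alpha).$$
Our results are the following. (i) For each fixed matrix and all $1\leq m\leq2k$ with $k<N$, the supremum over $\mbf b$ of $\|\rQ k\|_2/\|\rM m\|_2$ equals the value of an approximation problem for a pair of polynomials (Theorem \ref{fixed}). (ii) For $m=2k$ this value is $\sec\varphi$, wherever the other singular values lie. Thus
$$\cos\varphi\,\|\rQ k\|_2\leq\|\rM{2k}\|_2\leq\|\rQ k\|_2,$$
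and for $1\leq k<N$ there is no matrix for which either constant can be improved. We also prove that (\ref{du}) is strict until LSQR has converged (Theorem \ref{equal}). (iii) For all $1\leq m\leq2k$ we find the best constant that depends only on $\alpha,\beta,\gamma,m,k$ (Theorem \ref{interval}). It is in closed form if $m$ is even or $\gamma=0$, and is otherwise given by a convex minimization in one variable. It yields the exact largest delay of LSQR, which is at most $\lceil0.4407\kappa\rceil$ iterations at any tolerance (Corollary \ref{delay}). (iv) The same sharp constants bound the advantage in error that any vector of $\mcalk_m(\mbf A,\mbf b)$ can have over CRAIG, and hence over the even iterates of S$^3$CG and S$^3$LQ (Corollary \ref{errors}).

After related work and notation, section 2 describes both residuals by polynomials. Section 3 treats a fixed matrix, and section 4 treats all matrices with given $\alpha,\beta,\gamma$. Section 5 contains examples, and section 6 closes the paper.

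{\it Related research}. For general matrices, either of GMRES and CG on the normal equations can be far better than the other \cite{nrt}. For shifted skew-symmetric matrices, Idema and Vuik \cite{iv} found the two approaches comparable in many experiments. Freund and Ruscheweyh \cite{fr} solved the Chebyshev problem behind the worst case of S$^3$MR; see also \cite{freund}. Lower bounds on the number of matrix-vector products needed for classes of matrices are proved in \cite{dem,angle}. These worst-case results do not compare two methods on the same right-hand side.

We know of two comparisons of that kind besides (\ref{du}). First, C\'ea's lemma \cite{cea}, applied to the Galerkin method of Widlund \cite{widlund}, bounds the S$^3$CG error by $\|\mbf A\|_2/\alpha$ times the best error in the same subspace. This factor equals $\sec\varphi$ when $\gamma=0$, so the upper bound in the case $\gamma=0$, $m=2k$ follows from that lemma and \cite{du}. For $\gamma>0$, $\sec\varphi$ is smaller. Second, Higgins, Reed, and Szyld \cite{hrs}, following an argument of Chen and Meurant, recently proved that the best of the Galerkin residuals up to step $k$ is within a sharp factor $\sqrt{k+1}$ of the $k$th minimum residual. Their result does not involve the normal equations.

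Our proofs borrow several ideas. Splitting into even and odd powers of $\mbf S$ is the method of \cite{eis,du}. Theorem \ref{fixed} is modeled on the equality of worst-case and ideal GMRES for normal matrices \cite{gg,joubert}, and the use of Lagrange polynomials to build extremal right-hand sides follows \cite{lt}. The alternating polynomials in section 4 are of the classical Markov--Bernstein type \cite{achieser}.

{\it Notation}. Vectors and matrices are boldface, $\rmi=\sqrt{-1}$, and $\mcalk_m(\mbf A,\mbf b)={\rm span}\{\mbf b,\mbf A\mbf b,\dots,\mbf A^{m-1}\mbf b\}$. The real polynomials of degree at most $j$ form the space $\mcalp_j$, with $\mcalp_{-1}=\{0\}$. Arithmetic is exact, all methods start from zero, and a method that has reached the solution stays there.

\section{Preliminaries}

\subsection{Residual polynomials}

The iterates of S$^3$MR and LSQR are
$$\mbf x_m^{\rm M}=\argmin_{\mbf x\in\mcalk_m(\mbf A,\mbf b)}\|\mbf b-\mbf A\mbf x\|_2,\qquad
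\mbf x_k^{\rm LSQR}=\argmin_{\mbf x\in\mcalk_k(\mbf A^\top\mbf A,\mbf A^\top\mbf b)}\|\mbf b-\mbf A\mbf x\|_2,$$
with residuals $\rM m$ and $\rQ k$. We study the smallest number $R_{m,k}(\mbf A)\in[0,\infty]$ such that
$$\|\rQ k\|_2\leq R_{m,k}(\mbf A)\,\|\rM m\|_2\qquad\text{for all }\mbf b\in\mbbr^n.$$

Let $\Lambda\subset[\gamma^2,\beta^2]$ be the set of the $N$ distinct eigenvalues of $\mbf S^\top\mbf S=-\mbf S^2$. Let $\mbf b_\lambda$ be the orthogonal projection of $\mbf b$ onto the eigenspace of $\lambda\in\Lambda$, and let $w_\lambda:=\|\mbf b_\lambda\|_2^2$. Every choice of nonnegative weights $w_\lambda$ occurs for some $\mbf b$. Put $\ls:=-\alpha^2$ and
$$\mcalu_m:=\mcalp_{\lfloor m/2\rfloor}\times\mcalp_{\lfloor(m-1)/2\rfloor},\qquad \mu(u,v):=u(\ls)+\alpha v(\ls).$$
The space $\mcalu_m$ has dimension $m+1$.

\begin{lemma}\label{poly}
We have
\begin{align}
\|\rQ k\|_2^2&=\min\Big\{\sum_{\lambda\in\Lambda}w_\lambda q(\lambda)^2:\ q\in\mcalp_k,\ q(\ls)=1\Big\},\label{lsqr}\\
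\|\rM m\|_2^2&=\min\Big\{\sum_{\lambda\in\Lambda}w_\lambda\big(u(\lambda)^2+\lambda v(\lambda)^2\big):\ (u,v)\in\mcalu_m,\ \mu(u,v)=1\Big\}.\label{mr}
\end{align}
\end{lemma}
\begin{proof}
Since $\mbf A\mbf A^\top=\alpha^2\mbf I+\mbf S^\top\mbf S$, the residuals over which LSQR minimizes are the vectors $q(\mbf S^\top\mbf S)\mbf b$ with $q\in\mcalp_k$ and $q(\ls)=1$. This gives (\ref{lsqr}).

S$^3$MR minimizes over the vectors $p(\mbf S)\mbf b$ with $p\in\mcalp_m$ and $p(-\alpha)=1$. Write $p(z)=u(-z^2)-zv(-z^2)$ with $(u,v)\in\mcalu_m$. Then $p(-\alpha)=\mu(u,v)$ and
$$p(\mbf S)\mbf b=\sum_{\lambda\in\Lambda}\big(u(\lambda)\mbf b_\lambda-v(\lambda)\mbf S\mbf b_\lambda\big).$$
The vector $\mbf S\mbf b_\lambda$ lies in the eigenspace of $\lambda$, is orthogonal to $\mbf b_\lambda$, and has squared norm $\lambda w_\lambda$. This gives (\ref{mr}).
\end{proof}

In particular, $R_{m,k}(\mbf A)=0$ for $k\geq N$. Taking $v=0$ in (\ref{mr}) recovers (\ref{du}).

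\subsection{Interpolation and convexity}

For nodes $0\leq\lambda_0<\dots<\lambda_k$, define $L_i:=\prod_{l\neq i}(\ls-\lambda_l)/(\lambda_i-\lambda_l)$. Lagrange interpolation and $\ls<\lambda_0$ give
\begin{equation}\label{lag}
q(\ls)=\sum_{i=0}^kL_iq(\lambda_i)\quad(q\in\mcalp_k),\qquad(-1)^iL_i>0.
\end{equation}
We also use Helly's theorem \cite[section 21]{rock}: a finite family of at least $k+1$ convex sets in an affine space of dimension at most $k$ has a common point if every $k+1$ of its members have one.

\section{The gap for a fixed matrix}

\subsection{An approximation problem}

The upper bounds come from turning an S$^3$MR pair $(u,v)$ into an LSQR polynomial by means of two multipliers. Let $d\geq0$, and let $X\subset[0,\infty)$ be compact and nonempty. We call
$$(f,g)\in\mcalp_{\lceil d/2\rceil}\times\mcalp_{\lfloor d/2\rfloor+1}$$
{\it admissible for} $X$ if $f(\ls)=g(\ls)=1$ and, in case $0\in X$, also $g(0)=0$. The pair $(1,\lambda/\ls)$ is always admissible. Define
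$$F_{f,g}(\lambda):=f(\lambda)^2+\frac{\alpha^2g(\lambda)^2}{\lambda},\qquad
\Gamma_d(X):=\inf_{(f,g)\ {\rm admissible}}\ \max_{\lambda\in X}F_{f,g}(\lambda)^{1/2},$$
where $F_{f,g}(0):=f(0)^2$. For fixed $\lambda$, $F_{f,g}(\lambda)$ is convex in $(f,g)$. If $X\subset Y$, then $\Gamma_d(X)\leq\Gamma_d(Y)$.

\begin{lemma}\label{mult}
Let $0\leq m\leq2k$, $d=2k-m$, $(u,v)\in\mcalu_m$, and $h(\lambda):=(u(\lambda)^2+\lambda v(\lambda)^2)^{1/2}$.
\begin{itemize}
\item[\rm(a)] If $(f,g)$ is admissible for $X$, then $q:=fu+\alpha gv$ belongs to $\mcalp_k$, $q(\ls)=\mu(u,v)$, and $|q|\leq F_{f,g}^{1/2}h$ on $X$.
\item[\rm(b)] If $X=\{\lambda_0<\dots<\lambda_k\}$, then $\mu(u,v)\leq\Gamma_d(X)\sum_{i=0}^k|L_i|h(\lambda_i)$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $d$ and $m$ have the same parity,
\begin{equation}\label{deg}
\lceil d/2\rceil+\lfloor m/2\rfloor=\lfloor d/2\rfloor+1+\lfloor(m-1)/2\rfloor=k,
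\end{equation}
so $q\in\mcalp_k$. The value at $\ls$ is immediate. The bound on $|q|$ is the Cauchy--Schwarz inequality for $\lambda>0$, and follows from $g(0)=0$ for $\lambda=0$. For (b), apply (\ref{lag}) to $q$ and take the infimum over $(f,g)$.
\end{proof}

\subsection{Extremal right-hand sides}

The next lemma shows that, for right-hand sides with exactly $k+1$ spectral components, nothing is lost by using multipliers.

\begin{lemma}\label{dual}
Let $1\leq m\leq2k$, $d=2k-m$, and $X=\{\lambda_0<\dots<\lambda_k\}\subset\Lambda$. Let $\nu_0,\dots,\nu_k>0$ have sum $1$. Choose $\mbf b$ with $w_{\lambda_i}=L_i^2/\nu_i$ and $w_\lambda=0$ for $\lambda\notin X$. Then
$$\|\rQ k\|_2=1,\qquad\|\rM m\|_2^{-2}=\min_{(f,g)\ {\rm admissible\ for}\ X}\ \sum_{i=0}^k\nu_iF_{f,g}(\lambda_i).$$
\end{lemma}
\begin{proof}
If $q\in\mcalp_k$ and $q(\ls)=1$, then (\ref{lag}) and the Cauchy--Schwarz inequality give $1\leq\sum_iL_i^2q(\lambda_i)^2/\nu_i$. Equality holds for the interpolant with $q(\lambda_i)=\nu_i/L_i$. This proves the first claim.

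Let $\ell=2k+2$ if $\lambda_0>0$ and $\ell=2k+1$ if $\lambda_0=0$. Let $\mathcal V$ be the linear space of pairs $(f,g)\in\mcalp_{\lceil d/2\rceil}\times\mcalp_{\lfloor d/2\rfloor+1}$ with $f(\ls)=g(\ls)$ and, if $\lambda_0=0$, with $g(0)=0$. Its dimension is $d+2$ or $d+1$, respectively, which is $\ell-m$ in both cases. Define linear maps $\mbf y:\mcalu_m\to\mbbr^\ell$ and $\mbf z:\mathcal V\to\mbbr^\ell$ by
$$\mbf y(u,v):=\begin{bmatrix}\big(L_i\nu_i^{-1/2}u(\lambda_i)\big)_{0\leq i\leq k}\\[1mm] \big(L_i\nu_i^{-1/2}\lambda_i^{1/2}v(\lambda_i)\big)_{\lambda_i>0}\end{bmatrix},\qquad
\mbf z(f,g):=\begin{bmatrix}\big(\nu_i^{1/2}f(\lambda_i)\big)_{0\leq i\leq k}\\[1mm] \big(\alpha\nu_i^{1/2}\lambda_i^{-1/2}g(\lambda_i)\big)_{\lambda_i>0}\end{bmatrix}.$$
Both maps are injective. Indeed, in their kernels $u$, $f$, and $g$ have degree at most $k$ and vanish at all $k+1$ nodes, while $v$ has degree at most $k-1$ and vanishes at $k$ or more nodes. By (\ref{deg}) and (\ref{lag}),
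\begin{equation}\label{pair}
\mbf y(u,v)^\top\mbf z(f,g)=\sum_{i=0}^kL_i\,(fu+\alpha gv)(\lambda_i)=f(\ls)\,\mu(u,v).
\end{equation}
So $\mbf z(\mathcal V)$ is orthogonal to $\mbf y(\ker\mu)$. These spaces have dimensions $\ell-m$ and $m$, and are therefore orthogonal complements in $\mbbr^\ell$.

By (\ref{mr}), $\rho:=\|\rM m\|_2$ is the norm of the shortest vector $\mbf y_\star=\mbf y(u,v)$ with $\mu(u,v)=1$. Injectivity gives $\rho>0$. The vector $\mbf y_\star$ is orthogonal to $\mbf y(\ker\mu)$, so $\mbf y_\star=\mbf z(f,g)$ for some $(f,g)\in\mathcal V$. By (\ref{pair}), $f(\ls)=\rho^2$. Hence $(f,g)/\rho^2$ is admissible, and its image under $\mbf z$ has norm $1/\rho$. Conversely, every admissible pair satisfies $\mbf y_\star^\top\mbf z(f,g)=1$, so $\|\mbf z(f,g)\|_2\geq1/\rho$. Since $\|\mbf z(f,g)\|_2^2=\sum_i\nu_iF_{f,g}(\lambda_i)$, the second claim follows.
\end{proof}

We can now identify $R_{m,k}(\mbf A)$.

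\begin{theorem}\label{fixed}
Let $1\leq m\leq2k$, $k<N$, and $d=2k-m$. Then
$$R_{m,k}(\mbf A)=\max_{X\subset\Lambda,\ |X|=k+1}\Gamma_d(X).$$
If in addition $m>k$, then $R_{m,k}(\mbf A)=\Gamma_d(\Lambda)$.
\end{theorem}
\begin{proof}
Let $\Gamma$ be any number larger than the maximum. Fix $\mbf b$, and let $(u,v)$ attain the minimum in (\ref{mr}). For $\lambda\in\Lambda$, the set
$$\big\{q\in\mcalp_k:\ q(\ls)=1,\ q(\lambda)^2\leq\Gamma^2\big(u(\lambda)^2+\lambda v(\lambda)^2\big)\big\}$$
is convex and lies in an affine space of dimension $k$. By Lemma \ref{mult}(a), any $k+1$ of these sets intersect. Helly's theorem gives a polynomial in all of them, and Lemma \ref{poly} yields $\|\rQ k\|_2\leq\Gamma\|\rM m\|_2$. Thus $R_{m,k}(\mbf A)$ does not exceed the maximum.

For the reverse inequality, fix $X=\{\lambda_0<\dots<\lambda_k\}\subset\Lambda$. The set
$$\{\mbf t\in\mbbr^{k+1}:\ \text{some admissible }(f,g)\text{ has }F_{f,g}(\lambda_i)\leq t_i\text{ for all }i\}$$
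is convex and disjoint from the open convex set $\{\mbf t:t_i<\Gamma_d(X)^2\text{ for all }i\}$. A separating hyperplane gives $\nu_i\geq0$ with sum $1$ such that $\sum_i\nu_iF_{f,g}(\lambda_i)\geq\Gamma_d(X)^2$ for all admissible pairs. Apply Lemma \ref{dual} to the positive numbers $(1-\varepsilon)\nu_i+\varepsilon/(k+1)$, where $0<\varepsilon<1$. Since $F_{f,g}\geq0$, we obtain a right-hand side with
$$\|\rQ k\|_2^2\big/\|\rM m\|_2^2\geq(1-\varepsilon)\Gamma_d(X)^2.$$
Letting $\varepsilon\to0$ proves the first formula.

Finally, let $m>k$ and take $\Gamma$ as above. The pairs with $f(\ls)=g(\ls)=1$ form an affine space of dimension $d+1\leq k$. For $\lambda\in\Lambda$, those that are admissible for $\{\lambda\}$ and satisfy $F_{f,g}(\lambda)\leq\Gamma^2$ form a convex subset. Any $k+1$ of these subsets intersect, so all do, and $\Gamma_d(\Lambda)\leq\Gamma$. Monotonicity of $\Gamma_d$ gives the second formula.
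\end{proof}

\subsection{Equal numbers of matrix-vector products}

The angle $\varphi$ lies in $(0,\pi/2)$ and satisfies
\begin{equation}\label{phi}
\tan\varphi=\frac{\alpha(\beta-\gamma)}{\alpha^2+\beta\gamma},\qquad
\sin\varphi=\frac{\alpha(\beta-\gamma)}{\sqrt{(\alpha^2+\beta^2)(\alpha^2+\gamma^2)}}.
\end{equation}

\begin{theorem}\label{equal}
Let $1\leq k<N$. For all $\mbf b\in\mbbr^n$,
$$\cos\varphi\,\|\rQ k\|_2\leq\|\rM{2k}\|_2\leq\|\rQ k\|_2,$$
and the second inequality is strict unless $\rQ k=\mbf 0$. For every such $\mbf A$ and $k$, the infimum and the supremum of $\|\rM{2k}\|_2/\|\rQ k\|_2$ over all $\mbf b$ with $\rQ k\neq\mbf 0$ are $\cos\varphi$ and $1$.
\end{theorem}
\begin{proof}
By Theorem \ref{fixed}, $R_{2k,k}(\mbf A)=\Gamma_0(\Lambda)$. For $d=0$, admissibility forces $f=1$. The choice $g_0(\lambda):=(\beta\gamma-\lambda)/(\beta\gamma+\alpha^2)$ is admissible, and the identity
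$$(\beta\gamma-\lambda)^2+(\lambda-\gamma^2)(\beta^2-\lambda)=(\beta-\gamma)^2\lambda$$
shows that $F_{1,g_0}\leq1+\tan^2\varphi$ on $[\gamma^2,\beta^2]$. Equality holds at $\beta^2$, and also at $\gamma^2$ if $\gamma>0$. If $\gamma=0$, there is no other admissible pair. If $\gamma>0$, then $g_0(\gamma^2)>0>g_0(\beta^2)$. Any other admissible $g$ equals $g_0+t(\lambda-\ls)$ with $t\neq0$, so it has larger modulus at $\gamma^2$ or at $\beta^2$. Both points belong to $\Lambda$. Hence $\Gamma_0(\Lambda)=\sec\varphi$.

Let $q$ attain the minimum in (\ref{lsqr}). Taking $(u,v)=((1-\alpha t)q,\,t)$ in (\ref{mr}) gives
$$\|\rM{2k}\|_2^2\leq(1-\alpha t)^2\|\rQ k\|_2^2+t^2\|\mbf S\mbf b\|_2^2.$$
If $\rQ k\neq\mbf 0$, the right side is below $\|\rQ k\|_2^2$ for small $t>0$.

For the supremum, use Lemma \ref{dual} with any $X$ and let $\nu_0\to1$. The admissible pair $f=1$, $g=(\lambda-\lambda_0)/(\ls-\lambda_0)$ has $F_{f,g}(\lambda_0)=1$. Therefore $\liminf\|\rM{2k}\|_2\geq1$, while $\|\rQ k\|_2=1$.
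\end{proof}

If $\mbf S$ is singular, then $\sec\varphi=\kappa$. If it is nonsingular, then $\sec\varphi\to1$ as $\alpha\to0$, in agreement with the equivalences in \cite{eis,gptv}. In that case (\ref{phi}) also shows that the largest gap over all shifts is $(\beta+\gamma)/(2\sqrt{\beta\gamma})$, reached at $\alpha=\sqrt{\beta\gamma}$.

\begin{remark}\rm
Let $1\leq k<N$ and $m>2k$. Suppose that $m\geq2k+2$, or that $m=2k+1$ and $\gamma=0$. Take $\mbf b$ with exactly $k+1$ nonzero weights, including the one at $\lambda=0$ in the second case. Its Krylov subspace has dimension at most $m$, so $\rM m=\mbf 0\neq\rQ k$ and $R_{m,k}(\mbf A)=\infty$. In the remaining case, $m=2k+1$ and $\gamma>0$, the proofs above apply with $d=-1$. (In Lemma \ref{dual}, $v$ now has degree at most $k$, but all $k+1$ nodes are positive.) The only admissible pair is $f=g=1$, and $R_{2k+1,k}(\mbf A)=\sqrt{1+\alpha^2/\gamma^2}$.
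\end{remark}

\section{The gap in terms of the extreme singular values}

We now solve the approximation problem on the interval $[\gamma^2,\beta^2]$. Recall that $\kappa^2=(\alpha^2+\beta^2)/(\alpha^2+\gamma^2)$, and define $\theta>0$ by $\tanh\theta=1/\kappa$. For $d\geq0$, define $C_d$ by
\begin{equation}\label{Cd}
\frac1{C_d}:=\begin{cases}
\cos\varphi+\sin\varphi\,\sinh d\theta,&d\text{ even and }\sinh d\theta<\tan\varphi,\\
\cosh d\theta,&d\text{ even and }\sinh d\theta\geq\tan\varphi,\\
\min\{\omega_d(u,v):u,v\in\mbbr,\ u+\alpha v=1\},&d\text{ odd},
\end{cases}
\end{equation}
where $\omega_d$ is the norm on $\mbbr^2$ given by
$$\omega_d(u,v):=\cosh\theta\cosh d\theta\,\sqrt{u^2+\gamma^2v^2}+\sinh\theta\sinh d\theta\,\sqrt{u^2+\beta^2v^2}.$$
For $\gamma=0$ and odd $d$ this reduces to $C_d=1/\sinh d\theta$. Indeed, in that case $\sinh\theta=\alpha/\beta$, so $\omega_d(u,v)\geq(|u|+\alpha|v|)\sinh d\theta$, with equality at $u=0$.

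\subsection{Solution of the approximation problem}

We use the substitution
$$\lambda=\lambda(\tau):=\gamma^2\cos^2\tau+\beta^2\sin^2\tau,$$
which maps $[0,\pi/2]$ increasingly onto $[\gamma^2,\beta^2]$. Under it, $\mcalp_j$ becomes the span of $1,\cos2\tau,\dots,\cos2j\tau$. Since
\begin{equation}\label{theta}
\sinh^2\theta=\frac{\alpha^2+\gamma^2}{\beta^2-\gamma^2},\qquad\cosh^2\theta=\frac{\alpha^2+\beta^2}{\beta^2-\gamma^2},
\end{equation}
the point $\ls$ corresponds to $\tau=\rmi\theta$. All lower bounds will come from the following criterion.

\begin{lemma}\label{alt}
Let $k\geq1$, $0\leq m\leq2k$, $d=2k-m$, $(u,v)\in\mcalu_m$, and $q\in\mcalp_k$. Let $Z:[0,\pi/2]\to\mathbb C$ be continuous, with
$${\rm Re}\,Z(\tau)=q(\lambda),\qquad|Z(\tau)|^2=u(\lambda)^2+\lambda v(\lambda)^2,\qquad Z(0)\in[0,\infty).$$
Assume that $Z$ has no zero on $(0,\pi/2]$, and that a continuous branch of its argument there is less than $\pi$ near $0$ and equals $k\pi$ at $\pi/2$. Then there is a set $X\subset[\gamma^2,\beta^2]$ of $k+1$ points, containing both endpoints, with $\Gamma_d(X)\geq\mu(u,v)/q(\ls)$.
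\end{lemma}
\begin{proof}
By the intermediate value theorem there are $0=\tau_0<\tau_1<\dots<\tau_k=\pi/2$ with $Z(\tau_i)=(-1)^i|Z(\tau_i)|$. Put $\lambda_i=\lambda(\tau_i)$. By (\ref{lag}), $q(\ls)=\sum_i|L_i||Z(\tau_i)|>0$. Now apply Lemma \ref{mult}(b).
\end{proof}

\begin{lemma}\label{solve}
For each $d\geq0$ there is a set $X_d\subset[\gamma^2,\beta^2]$ of at most $\lfloor d/2\rfloor+2$ points, containing both endpoints and depending only on $\alpha,\beta,\gamma,d$, such that
$$\Gamma_d(X_d)=\Gamma_d([\gamma^2,\beta^2])=C_d.$$
\end{lemma}
\begin{proof}
By monotonicity, it suffices to find an admissible pair with $F_{f,g}\leq C_d^2$ on the interval and a set $X_d$ with $\Gamma_d(X_d)\geq C_d$. Write $c=\cosh d\theta$ and $s=\sinh d\theta$.

{\it Even $d=2j$.} Define
$$\xi:=\gamma\cos^2\tau-\beta\sin^2\tau=\frac{\beta\gamma-\lambda}{\beta-\gamma},\qquad\eta:=(\beta+\gamma)\sin\tau\cos\tau.$$
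Then $\xi+\rmi\eta=(\gamma\cos\tau+\rmi\beta\sin\tau)\rme^{\rmi\tau}$, so $\xi^2+\eta^2=\lambda$. As functions of $\lambda$, both $\xi\cos d\tau$ and $\eta\sin d\tau$ belong to $\mcalp_{j+1}$. If $\gamma=0$, both vanish at $\lambda=0$. At $\tau=\rmi\theta$, (\ref{phi}) and (\ref{theta}) give
\begin{equation}\label{values}
\xi=\frac{\alpha\cos\varphi}{\sin\varphi},\qquad\cos d\tau=c,\qquad-\eta\sin d\tau=\frac{\alpha s}{\sin\varphi}.
\end{equation}
For real $B$ and $D$, set
$$f:=\frac{\cos d\tau}{c},\qquad\alpha g:=B\xi\cos d\tau-D\eta\sin d\tau.$$
By (\ref{values}), this pair is admissible provided that
\begin{equation}\label{BD}
Bc\cos\varphi+Ds=\sin\varphi.
\end{equation}
The Cauchy--Schwarz inequality and $\xi^2+\eta^2=\lambda$ give, on the interval,
\begin{equation}\label{Fb}
F_{f,g}\leq(c^{-2}+B^2)\cos^2d\tau+D^2\sin^2d\tau.
\end{equation}

Suppose first that $s\geq\tan\varphi$, so that $j\geq1$ and $s/c\geq\sin\varphi$. The choice $B=0$, $D=(\sin\varphi)/s\leq1/c$ satisfies (\ref{BD}), and (\ref{Fb}) gives $F_{f,g}\leq c^{-2}$. Lemma \ref{alt} with $m=0$, $k=j$, $(u,v)=(1,0)$, and $Z=\rme^{\rmi d\tau}$ gives the matching lower bound $1/c$.

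Suppose next that $s<\tan\varphi$. Take
$$D=C_d=\frac1{\cos\varphi+s\sin\varphi},\qquad B=\frac{D(\sin\varphi-s\cos\varphi)}{c}>0.$$
Then (\ref{BD}) holds, and
$$c^{-2}+B^2=\frac{D^2}{c^2}\big((\cos\varphi+s\sin\varphi)^2+(\sin\varphi-s\cos\varphi)^2\big)=D^2.$$
So (\ref{Fb}) gives $F_{f,g}\leq C_d^2$. For the lower bound, take $m=2$, $k=j+1$, and
$$(u,v)=(\xi/c,\,B),\qquad Z=(D\xi+\rmi B\eta)\rme^{\rmi d\tau},\qquad q=D\xi\cos d\tau-B\eta\sin d\tau.$$
We have $u^2+\lambda v^2=D^2\xi^2+B^2\eta^2=|Z|^2$ and $Z(0)=D\gamma\geq0$. The factor $D\xi+\rmi B\eta$ lies in the open upper half-plane for $0<\tau<\pi/2$ and equals $-D\beta$ at $\tau=\pi/2$. As $\tau\to0$, its argument tends to $0$ if $\gamma>0$ and to $\pi/2$ if $\gamma=0$. Thus the argument of $Z$ starts below $\pi$ and ends at $(j+1)\pi$. By (\ref{values}),
$$q(\ls)=\frac{\alpha(Dc\cos\varphi+Bs)}{\sin\varphi}=\frac{\alpha}{c\sin\varphi},\qquad
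\mu(u,v)=\frac{\alpha(\cos\varphi+Bc\sin\varphi)}{c\sin\varphi}=\frac{\alpha D}{c\sin\varphi}.$$
Lemma \ref{alt} gives the lower bound $D=C_d$.

{\it Odd $d=2j-1$.} The functions $\cos\tau\cos d\tau$ and $-\sin\tau\sin d\tau$ belong to $\mcalp_j$. At $\ls$ they take the values $K_1:=c\cosh\theta$ and $K_2:=s\sinh\theta$. Let $(u_0,v_0)$ attain the minimum in (\ref{Cd}). By optimality, $\omega_d$ has a subgradient at $(u_0,v_0)$ of the form $t(1,\alpha)$, and by homogeneity $t=\omega_d(u_0,v_0)=1/C_d$. The sum and chain rules for subgradients \cite[section 23]{rock} give vectors $(y_1,y_2)$ and $(z_1,z_2)$ of Euclidean norm at most $1$ with
$$K_1(y_1,\gamma y_2)+K_2(z_1,\beta z_2)=(1,\alpha)/C_d.$$
Hence the pair defined by
\begin{align*}
f&:=C_d\,(y_1\cos\tau\cos d\tau-z_1\sin\tau\sin d\tau),\\
\alpha g&:=C_d\,(\gamma y_2\cos\tau\cos d\tau-\beta z_2\sin\tau\sin d\tau)
\end{align*}
has $f(\ls)=g(\ls)=1$. It also has $g(0)=0$ if $\gamma=0$, so it is admissible. Fix $\tau\in[0,\pi/2]$. For all real $u,v$, two applications of the Cauchy--Schwarz inequality give
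\begin{align*}
|fu+\alpha gv|&\leq C_d\Big(\sqrt{u^2+\gamma^2v^2}\,|\cos\tau\cos d\tau|+\sqrt{u^2+\beta^2v^2}\,|\sin\tau\sin d\tau|\Big)\\
&\leq C_d\sqrt{u^2+\lambda v^2}.
\end{align*}
Choosing $u=f$ and $v=\alpha g/\lambda$, or $v=0$ if $\lambda=0$, shows that $F_{f,g}\leq C_d^2$.

For the lower bound, put $a_1=(u_0^2+\gamma^2v_0^2)^{1/2}\geq0$ and $a_2=(u_0^2+\beta^2v_0^2)^{1/2}>0$. Take $m=1$, $k=j$, $(u,v)=(u_0,v_0)$, and
$$Z=(a_1\cos\tau+\rmi a_2\sin\tau)\rme^{\rmi d\tau},\qquad q=a_1\cos\tau\cos d\tau-a_2\sin\tau\sin d\tau.$$
Then $|Z|^2=u_0^2+\lambda v_0^2$ and $Z(0)=a_1$. The argument of $Z$ starts at $0$ or $\pi/2$ and ends at $j\pi$. Moreover, $\mu(u_0,v_0)=1$ and $q(\ls)=\omega_d(u_0,v_0)=1/C_d$. Lemma \ref{alt} gives the lower bound $C_d$.
\end{proof}

Combining this with section 3 gives the sharp comparison for all $1\leq m\leq2k$.

\begin{theorem}\label{interval}
Let $1\leq m\leq2k$ and $d=2k-m$. For all $\mbf b\in\mbbr^n$,
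$$\|\rQ k\|_2\leq C_d\,\|\rM m\|_2.$$
If $X_d\subset\Lambda$ and $k<N$, then $R_{m,k}(\mbf A)=C_d$. For any $\alpha>0$, $0\leq\gamma<\beta$, and $1\leq m\leq2k$, there is a matrix of order $2k+2$ with these properties.
\end{theorem}
\begin{proof}
The inequality is trivial for $k\geq N$. For $k<N$ it follows from Theorem \ref{fixed}, monotonicity, and Lemma \ref{solve}. Since $m\geq1$, we have $|X_d|\leq\lfloor d/2\rfloor+2\leq k+1$. So if $X_d\subset\Lambda$ and $k<N$, then $X_d$ lies in a subset of $\Lambda$ with $k+1$ points, and Theorem \ref{fixed} gives $R_{m,k}(\mbf A)\geq\Gamma_d(X_d)=C_d$. To construct such a matrix, extend $X_d$ to $k+1$ points $\lambda_i$ of the interval, and let $\mbf S$ be block diagonal with blocks $\sqrt{\lambda_i}\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.
\end{proof}

\begin{remark}\rm
The lower bound in Lemma \ref{mult}(b) is continuous in the nodes. Consider a sequence of matrices with shift $\alpha$ whose sets $\Lambda$ lie in $[\gamma^2,\beta^2]$ and become dense there. Approximating $X_d$ by points of $\Lambda$ shows that $R_{m,k}\to C_d$ along the sequence, for fixed $1\leq m\leq2k$. So no special placement of the singular values is needed to approach the bound.
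\end{remark}

\subsection{Iteration counts}

For $0<\varepsilon<\|\mbf b\|_2$, let $m_\varepsilon$ and $k_\varepsilon$ be the first steps at which S$^3$MR and LSQR have residual norm at most $\varepsilon$. Define
$$J:=\left\lceil\frac{\arsinh(\tan(\varphi/2))}{\ln\frac{\kappa+1}{\kappa-1}}\right\rceil.$$

\begin{corollary}\label{delay}
For all $\mbf b$ and $0<\varepsilon<\|\mbf b\|_2$,
$$0\leq k_\varepsilon-\lceil m_\varepsilon/2\rceil\leq J\leq\Big\lceil\tfrac12\ln(1+\sqrt2)\,\kappa\Big\rceil\leq\lceil0.4407\kappa\rceil.$$
For any $\alpha>0$, $0\leq\gamma<\beta$, and $i\geq1$, there are a system with these parameters and a tolerance for which $\lceil m_\varepsilon/2\rceil=i$ and $k_\varepsilon=i+J$. If $\gamma=0$, then $J/\kappa\to\frac12\ln(1+\sqrt2)$ as $\kappa\to\infty$.
\end{corollary}
\begin{proof}
The first inequality is (\ref{du}). By (\ref{Cd}), $C_{2j}\leq1$ if and only if $\sinh2j\theta\geq\tan(\varphi/2)$. Since $2\theta=\ln\frac{\kappa+1}{\kappa-1}$, this holds if and only if $j\geq J$. Theorem \ref{interval} then gives $\|\rQ{i+J}\|_2\leq\|\rM{2i}\|_2$ for all $i\geq1$, which proves the second inequality. The third follows from $\tan(\varphi/2)<1$ and $\theta>1/\kappa$. The limit follows from $\varphi\to\pi/2$ and $\kappa\theta\to1$.

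We have $J\geq1$ and $C_{2J-2}>1$. So Theorem \ref{interval} provides a system with $\|\rM{2i}\|_2<\|\rQ{i+J-1}\|_2$. For $\varepsilon$ strictly between these numbers, $m_\varepsilon\leq2i$ and $k_\varepsilon\geq i+J$. The upper bound forces $\lceil m_\varepsilon/2\rceil=i$ and $k_\varepsilon=i+J$.
\end{proof}

Thus two steps of S$^3$MR can do the work of about $0.44\kappa$ steps of LSQR. However, the lead does not grow beyond $J$, no matter how long the methods run.

\subsection{Relation to S$^3$CG, S$^3$LQ, and CRAIG}

Let $\mbf x_\star=\mbf A^{-1}\mbf b$. The CRAIG iterate $\mbf x_k^{\rm CRAIG}$ minimizes $\|\mbf x-\mbf x_\star\|_2$ over $\mcalk_k(\mbf A^\top\mbf A,\mbf A^\top\mbf b)$. By \cite[Theorems 7 and 11]{du}, the S$^3$CG and S$^3$LQ iterates satisfy $\mbf x_{2k}^{\rm G}=\mbf x_{2k}^{\rm L}=\mbf x_{2k+1}^{\rm L}=\mbf x_k^{\rm CRAIG}$ until convergence. The next result limits what any other choice from the Krylov subspace could achieve.

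\begin{corollary}\label{errors}
For $1\leq m\leq2k$, the smallest constant $C$ such that
$$\|\mbf x_k^{\rm CRAIG}-\mbf x_\star\|_2\leq C\min_{\mbf x\in\mcalk_m(\mbf A,\mbf b)}\|\mbf x-\mbf x_\star\|_2\qquad\text{for all }\mbf b\in\mbbr^n$$
is $R_{m,k}(\mbf A)$. In particular, it equals $\sec\varphi$ for $m=2k$ and $k<N$. It is at most $C_{2k-m}$, with equality for the matrices described in Theorem \ref{interval}. For every $i\geq1$, no vector in $\mcalk_{2i}(\mbf A,\mbf b)$ has a smaller error than $\mbf x_{i+J}^{\rm CRAIG}$.
\end{corollary}
\begin{proof}
A vector with residual $p(\mbf S)\mbf b$ has error $p(\mbf S)\mbf x_\star$. Hence the two error norms equal $\|\rQ k\|_2$ and $\|\rM m\|_2$ for the system with right-hand side $\mbf x_\star$. As $\mbf b$ ranges over $\mbbr^n$, so does $\mbf x_\star$. The claims follow from Theorems \ref{equal} and \ref{interval} and from $C_{2J}\leq1$.
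\end{proof}

\section{Examples}

The examples below are worked out from the formulas. We write $\mbf S_n(\sigma)$ for the $n\times n$ matrix with $\sigma$ on the superdiagonal, $-\sigma$ on the subdiagonal, and zeros elsewhere.

\subsection{A system that attains the bound}

Let $\alpha=1$, $\mbf S={\rm diag}(\mbf S_2(1),\mbf S_2(2))$, and $\mbf b=(\sqrt5,0,1,0)^\top$. Then $\tan\varphi=1/3$. The minimizers in Lemma \ref{poly} for $k=1$ and $m=2$ are $q=(2-\lambda)/3$ and $(u,v)=(\frac9{10}q,\frac1{10})$. They give $\|\rQ1\|_2^2=1$ and $\|\rM2\|_2^2=9/10=\cos^2\varphi$.

\subsection{A nearly maximal gap at every step}

Fix $K\geq1$, and let $\mbf S$ be skew-symmetric and tridiagonal of order $2K+1$. Its subdiagonal entries are $t_i=\delta>0$ for odd $i$ and $t_i=1$ for even $i$. Let $\mbf b=\mbf e_1$, the first coordinate vector. Then $\mbf e_{i+1}=p_i(\mbf S)\mbf b$ for $0\leq i\leq2K$, where $p_{-1}=0$, $p_0=1$, and $t_ip_i(z)=zp_{i-1}(z)+t_{i-1}p_{i-2}(z)$. The polynomial $p_i$ has the parity of $i$. Put $\pi_i=p_i(\alpha)=|p_i(-\alpha)|$. Expanding the residual polynomials in the $p_i$ gives
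$$\|\rM{2k}\|_2^{-2}=\sum_{i=0}^{2k}\pi_i^2,\qquad\|\rQ k\|_2^{-2}=\sum_{i=0}^k\pi_{2i}^2\qquad(1\leq k\leq K).$$
The recurrence reads $\delta\pi_{2k-1}=\alpha\pi_{2k-2}+\pi_{2k-3}$ and $\pi_{2k}=\alpha\pi_{2k-1}+\delta\pi_{2k-2}$. As $\delta\to0$, both $\pi_{2k-1}$ and $\pi_{2k}$ are therefore of exact order $\delta^{-k}$, and their quotient tends to $1/\alpha$. Hence
$$\|\rQ k\|_2\big/\|\rM{2k}\|_2\to\sqrt{1+\alpha^{-2}}\qquad\text{for all }k=1,\dots,K.$$
Here $\gamma=0$ and $\beta\to1$, so this is also the limit of $\sec\varphi$. A single system can thus be arbitrarily close to the bound of Theorem \ref{equal} at all of these steps.

\subsection{The convection example of Du et al.}

The test problem in \cite[section 5.2]{du} has $\alpha=0.8$ and $\mbf S=\mbf I\otimes\mbf S_{15}(0.4)+\mbf S_{15}(0.6)\otimes\mbf I$. Here $\gamma=0$ and $\beta=2\cos(\pi/16)$, so $\sec\varphi=\kappa\approx2.648$. Also $\sinh2\theta\approx0.881$ and $\tan(\varphi/2)\approx0.672$, which gives $J=1$ and $C_2\approx0.838$. For every right-hand side and every $k\geq1$,
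$$\|\rQ{k+1}\|_2\leq0.84\,\|\rM{2k}\|_2.$$
On this matrix, the advantage of S$^3$MR never exceeds one LSQR iteration.

\section{Concluding remarks}

We have determined how far inequality (\ref{du}) can be from an equality. At equal numbers of matrix-vector products, and for $1\leq k<N$, the largest gain of S$^3$MR over LSQR is the factor $\sec\varphi$, for every matrix. For given $\alpha,\beta,\gamma$, its largest gain in LSQR iterations is $J$. The same numbers limit any improvement on the errors of CRAIG, S$^3$LQ, and the even iterates of S$^3$CG from within the Krylov subspace.

For a real matrix $\mbf H+\mbf S$ with $\mbf H$ symmetric positive definite, the results apply to $\mbf I+\mbf H^{-1/2}\mbf S\mbf H^{-1/2}$. They then compare the methods of Rapoport \cite{rapoport} and Widlund \cite{widlund} with LSQR and CRAIG on the split-preconditioned system.

Real data are essential. If $1\leq k<N$ and $\mbf b$ is a sum of $k+1$ complex eigenvectors of $\mbf A$ whose eigenvalues have distinct moduli, the complex minimum residual method terminates by step $k+1\leq2k$, while $\rQ k\neq\mbf 0$. Our analysis also does not cover rounding errors, which matter in the ill-conditioned experiments of \cite{iv}.

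{\small
\begin{thebibliography}{99}

\bibitem{achieser}
N.~I. Achieser. {\em Theory of Approximation}. Ungar, New York, 1956.

\bibitem{cea}
J.~C\'ea. Approximation variationnelle des probl\`emes aux limites. {\em Ann. Inst. Fourier}, 14:345--444, 1964.

\bibitem{angle}
C.~Chen, E.~N.~W. Epperly, M.~W. Mahoney, R.~A. Meyer, and J.~Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

\bibitem{craig}
E.~J. Craig. The $N$-step iteration procedures. {\em J. Math. and Phys.}, 34:64--73, 1955.

\bibitem{dem}
M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{du}
K.~Du, J.-J. Fan, X.-H. Sun, F.~Wang, and Y.-L. Zhang. On Krylov subspace methods for skew-symmetric and shifted skew-symmetric linear systems. arXiv:2307.16460, 2023.

\bibitem{eis}
S.~C. Eisenstat. Equivalence of Krylov subspace methods for skew-symmetric linear systems. arXiv:1512.00311, 2015.

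\bibitem{freund}
R.~Freund. On conjugate gradient type methods and polynomial preconditioners for a class of complex non-Hermitian matrices. {\em Numer. Math.}, 57:285--312, 1990.

\bibitem{fr}
R.~Freund and S.~Ruscheweyh. On a class of Chebyshev approximation problems which arise in connection with a conjugate gradient type algorithm. {\em Numer. Math.}, 48:525--542, 1986.

\bibitem{gg}
A.~Greenbaum and L.~Gurvits. Max-min properties of matrix factor norms. {\em SIAM J. Sci. Comput.}, 15:348--358, 1994.

\bibitem{gptv}
C.~Greif, C.~C. Paige, D.~Titley-Peloquin, and J.~M. Varah. Numerical equivalences among Krylov subspace algorithms for skew-symmetric matrices. {\em SIAM J. Matrix Anal. Appl.}, 37:1071--1087, 2016.

\bibitem{gv}
C.~Greif and J.~M. Varah. Iterative solution of skew-symmetric linear systems. {\em SIAM J. Matrix Anal. Appl.}, 31:584--601, 2009.

\bibitem{hrs}
A.~J. Higgins, L.~O. Reed, and D.~B. Szyld. Near-optimal convergence of Widlund's method and numerical exploration of different implementations. arXiv:2611.23829, 2026.

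\bibitem{iv}
R.~Idema and C.~Vuik. A comparison of Krylov methods for shifted skew-symmetric systems. arXiv:2304.04092, 2023.

\bibitem{jiang}
E.~Jiang. Algorithm for solving shifted skew-symmetric linear system. {\em Front. Math. China}, 2:227--242, 2007.

\bibitem{joubert}
W.~Joubert. A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems. {\em SIAM J. Sci. Comput.}, 15:427--439, 1994.

\bibitem{lt}
J.~Liesen and P.~Tich\'y. The worst-case GMRES for normal matrices. {\em BIT}, 44:79--98, 2004.

\bibitem{nrt}
N.~M. Nachtigal, S.~C. Reddy, and L.~N. Trefethen. How fast are nonsymmetric matrix iterations? {\em SIAM J. Matrix Anal. Appl.}, 13:778--795, 1992.

\bibitem{lsqr}
C.~C. Paige and M.~A. Saunders. LSQR: An algorithm for sparse linear equations and sparse least squares. {\em ACM Trans. Math. Software}, 8:43--71, 1982.

\bibitem{rapoport}
D.~Rapoport. {\em A Nonlinear Lanczos Algorithm and the Stationary Navier--Stokes Equation}. PhD thesis, New York University, 1978.

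\bibitem{rock}
R.~T. Rockafellar. {\em Convex Analysis}. Princeton University Press, Princeton, NJ, 1970.

\bibitem{widlund}
O.~Widlund. A Lanczos method for a class of nonsymmetric systems of linear equations. {\em SIAM J. Numer. Anal.}, 15:801--812, 1978.

\end{thebibliography}
}
\end{document}
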